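\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,xspace}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\PoA}{\textsc{PoA}\xspace}
\newcommand{\PoS}{\textsc{PoS}\xspace}
\newcommand{\ind}{\textsc{independent-logit}}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\units}{\underbrace{1,\ldots,1}_{k+1}}

\title{A short proof of the independent-logit price of anarchy and
stability for load balancing on identical machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penna \cite{Pen15} determined the quality of the stochastically stable states
of logit-response dynamics with independent learning in load balancing games on
$m$ identical machines: the price of anarchy is $m$ and the price of stability
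is $2(1-\frac{1}{m+1})$. We give a short, self-contained proof for every $m$.
Both lower bounds come from one lemma, which gathers all unit jobs on a
prescribed machine. The proof needs no stochastic potentials, no spanning trees,
and no classification of equilibria.
\end{abstract}

\section{Introduction}
Selfish players who share resources may use them badly. The \textsc{price of
anarchy} (\PoA) \cite{KP09} and the \textsc{price of stability} (\PoS)
\cite{ADK08} measure this loss at the \emph{worst} and at the \emph{best} Nash
equilibrium. When players occasionally make mistakes, one can ask the same
questions about the \emph{stochastically stable} states, those that are still
seen in the long run when mistakes become rare. The answer depends on who is
allowed to move at each step.
\begin{quote}
\emph{Logit dynamics \cite{Blu93}.} Players give noisy best responses one at a
time.

\emph{Independent learning \cite{AN10}.} The response rule is the same, but any
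group of players may happen to respond together.
\end{quote}
In load balancing on $m$ identical machines the difference is large. With
independent learning, Penna \cite[Theorem~2.1 and Corollary~2.6]{Pen15} obtained
the tight bounds
\begin{equation}\label{eq:main}
\ind~\PoA=m,\qquad \ind~\PoS=2\Big(1-\frac{1}{m+1}\Big).
\end{equation}
The second value is the classical \PoA of these games. Thus even the best
long-run outcome has no better guarantee than an arbitrary Nash equilibrium.

\subsection{Our Contribution}
We give a simpler proof of \eqref{eq:main}, the main result of \cite{Pen15}, for
every $m$ and every independent learning process. We do not revisit the separate
results of that paper on network design.

Most of the work in \cite{Pen15} goes into the lower bound on the \PoS. That
proof rests on the characterization of stochastic stability by spanning trees of
minimum \emph{waste} \cite{AN10}, where waste measures the size of the players'
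mistakes. It classifies the Nash equilibria of an instance, builds paths from
each class to all other states, and compares the resulting trees.

Our proof never measures a mistake. It has two ingredients:
\begin{enumerate}
\item Best responses from a stochastically stable state lead to another such
state, and never enter a strict Nash equilibrium (Lemma~\ref{le:balance}). This
standard fact is one inequality.
\item Suppose that integer weights sum to one less than a multiple of $m$, and
that the unit jobs suffice to level the loads. Then any machine can be made the
\emph{only} least loaded one, and it attracts all unit jobs at once
(Lemma~\ref{le:gather}).
\end{enumerate}
If all jobs are unit jobs, this gives the \PoA. For the \PoS, one further move of
one job completes the argument. Table~\ref{tbl:compare} compares the two proofs.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}\hline
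 & Proof in \cite{Pen15} & This proof\\ \hline\hline
Markov chain tool & tree theorem of \cite{AN10} & the equation $\mu=\mu P$\\
Nash equilibria & all are classified & one is checked to be strict\\
Paths & from equilibria to all states & into that one equilibrium\\
Mistakes & waste bounded above and below & not used\\ \hline
\end{tabular}
\caption{What the lower bound on the \ind~\PoS requires.}
\label{tbl:compare}
\end{table}

The instances are essentially Penna's. For the \PoA we use the same ones. For the
\PoS we rescale the original ones and shift a parameter by one, so that the total
weight is $-1$ modulo $m$, as it already is in Penna's \PoA instances. This shift
lets one lemma serve for both bounds. It also closes a gap in the original
argument for $m=2$ (see the end of Section~\ref{sec:PoS}).

\subsection{Further Related Work}
We know of no proof of \eqref{eq:main} other than Penna's. The principle behind
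Lemma~\ref{le:balance}, that the limit distribution is stationary for the
noiseless process, is classical; see Young \cite{You93}. Conditions for
convergence to (strict) Nash equilibria under general revision processes are
studied in \cite{CDGT14,AN15}, and \cite{Pen15} applies such a condition to
network design. The upper bound on the \PoS follows the plan of \cite{Pen15}:
find a stochastically stable Nash equilibrium and apply the bound of Finn and
Horowitz \cite{FH79}. We include the textbook proof of that bound \cite{Voc07}.

Asadpour and Saberi \cite{AS09}, motivated by logit dynamics, considered the
\PoA restricted to potential minimizers. For identical machines, its supremum
over all $m$ lies between $7/6$ and $4/3$ \cite{MP15}.

\subsection{Preliminary Definitions}
Consider a finite game in which player $i$ has strategy set $S_i$ and utility
$u_i$. A \emph{state} $s=(s_i,s_{-i})$ lists one strategy per player. It is a
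\emph{Nash equilibrium} if each $s_i$ is a best response to $s_{-i}$, and a
\emph{strict} one if each $s_i$ is the only best response.

An \emph{independent learning} process is a fixed distribution $q$ that gives
positive probability to every set of players. One step of the dynamics from $s$
draws a set $J$ from $q$. Players outside $J$ keep their strategies, while each
$i\in J$ independently picks $x\in S_i$ with probability
\begin{equation}\label{eq:logit}
\frac{e^{\beta u_i(x,s_{-i})}}{\sum_{y\in S_i}e^{\beta u_i(y,s_{-i})}}.
\end{equation}
For $0<\beta<\infty$ the transition matrix $P^\beta$ is positive, so it has a
unique stationary distribution $\mu^\beta$. Let
$\mu=\lim_{\beta\to\infty}\mu^\beta$.\footnote{The limit exists: by Cramer's
rule, $\mu^\beta(s)$ is a ratio of finite sums of terms $ce^{\gamma\beta}$. It is
therefore asymptotic to a single such term, and it is bounded.} A state $s$ is
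\emph{stochastically stable}, or \emph{stable} for short, if $\mu(s)>0$. Stable
states exist because $\mu$ is a probability distribution.

For \emph{distinct} states $s$ and $t$, write $s\to t$ if $t_i$ is a best
response to $s_{-i}$ for every player $i$ with $t_i\neq s_i$.

\begin{lemma}\label{le:balance}
Under independent learning, if $s$ is stable and $s\to t$, then $t$ is stable and
is not a strict Nash equilibrium.
\end{lemma}

\begin{proof}
As $\beta\to\infty$, the distribution \eqref{eq:logit} tends to the uniform one
on the best responses. Hence $P^\beta$ tends to a matrix $P$, and
$\mu^\beta=\mu^\beta P^\beta$ gives $\mu=\mu P$. We have $P(s,t)>0$, since $J$
may be exactly the set of players that move. Thus
\[
\mu(t)\ \geq\ \mu(s)P(s,t)+\mu(t)P(t,t)\ >\ \mu(t)P(t,t).
\]
This forces $\mu(t)>0$ and $P(t,t)<1$, whereas a strict Nash equilibrium has
$P(t,t)=1$.
\end{proof}

\subsubsection{Revised Price of Anarchy and Stability}
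Let $I$ be a game with a positive social cost, and let $\opt$ be the minimum cost
of a state. Following \cite{Pen15}, set
\begin{align*}
\ind~\PoA(I)&=\max_{s\text{ stable}}\ cost(s)/\opt,\\
\ind~\PoS(I)&=\min_{s\text{ stable}}\ cost(s)/\opt.
\end{align*}
The value for a class of games is the supremum over its members.

\section{Load Balancing Games}
Each player owns a job of positive weight and places it on one of $m$ identical
machines. The \emph{load} of a machine is the total weight placed on it. A job
pays the load of its machine, so its utility is minus that load. The cost of a
state is the largest load. Clearly $\opt$ is at least the average load and at
least the weight of any job. For $m=1$ there is only one state and
\eqref{eq:main} is trivial, so we fix $m\geq2$. A \emph{unit job} is a job of
weight $1$.

\begin{lemma}[gathering]\label{le:gather}
Let the weights be integers with sum $mT-1$, for an integer $T$. Let $s$ be a
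stable state in which the non-unit jobs on each machine have total weight less
than $T$. Then, for every machine $a$, the state obtained from $s$ by placing all
unit jobs on $a$ is stable.
\end{lemma}

\begin{proof}
Let $L$ be the minimum load in some state. A unit job on a machine of load at
least $L+1$ best responds by moving to a machine of load $L$: it pays $L+1$
there, and at least $L+1$ under any other choice, including staying. Starting
from $s$, we make only moves of this kind.
\begin{enumerate}
\item While some machine has load above $T$, it holds a unit job. Move that job
to a least loaded machine, whose load is at most $T-1$ because the average is
below $T$. Each move reduces the total excess over $T$, so eventually all loads
are at most $T$. They sum to $mT-1$, so one of them is $T-1$ and the others
are $T$.
\item If $a$ has load $T$, it holds a unit job. Move that job to the machine of
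load $T-1$. In either case, $a$ now has load $T-1$ and every other machine has
load $T$.
\item Move all unit jobs that are not on $a$ to $a$, simultaneously.
\end{enumerate}
By Lemma~\ref{le:balance}, every state along the way is stable.
\end{proof}

\subsection{Independent Logit \PoA}
We first apply the lemma with unit jobs only.

\begin{theorem}\label{th:PoA}
For load balancing games on $m$ identical machines,
\[
\ind~\PoA=m.
\]
\end{theorem}

\begin{proof}
No state costs more than the total weight, which is at most $m\cdot\opt$. For the
lower bound take $mT-1$ unit jobs, so that $\opt=T$. Lemma~\ref{le:gather},
applied to any stable state, shows that a state with all jobs on one machine is
stable. Its ratio $(mT-1)/T$ tends to $m$ as $T\to\infty$.
\end{proof}

\subsection{Independent Logit \PoS}\label{sec:PoS}
We now add $m$ large jobs, chosen so that gathering the unit jobs leaves the
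system one move away from a strict Nash equilibrium. We display a state by
listing the weights on each machine between brackets.

\begin{theorem}\label{th:PoS}
For load balancing games on $m$ identical machines,
\[
\ind~\PoS\geq2\Big(1-\frac{1}{m+1}\Big).
\]
\end{theorem}

\begin{proof}
Let $k=lm$ for a positive integer $l$, and take the jobs
\begin{equation}\label{eq:jobs}
k,\ k,\ \underbrace{k+1,\ldots,k+1}_{m-2},\ \units .
\end{equation}
Call the first $m$ jobs \emph{large}. The total weight is $mT-1$ with $T=k+l+1$,
and each large job weighs less than $T$. Placing one large job per machine and
filling up with unit jobs shows that $\opt\leq T$.

Suppose that some stable state costs less than $2k$. Then it has exactly one
large job on each machine. By Lemma~\ref{le:gather} we can gather the unit jobs
next to a job of weight $k$, obtaining the stable state
\[
s\ =\ [k,\units],\ [k],\ [k+1],\ldots,[k+1].
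\]
The large job on the first machine would pay $2k$ on the second machine, and
$2k+1$ on any other, including its own. Hence $s\to t$, where
\[
t\ =\ [\units],\ [k,k],\ [k+1],\ldots,[k+1].
\]
In $t$, each job shares its machine with other jobs of total weight at most $k$,
while every machine has load at least $k+1$. So $t$ is a strict Nash equilibrium,
contradicting Lemma~\ref{le:balance}.

Every stable state therefore costs at least $2k$, and
\[
\ind~\PoS\ \geq\ \frac{2k}{T}\ =\ \frac{2m}{m+1+1/l}.
\]
Letting $l\to\infty$ proves the theorem.
\end{proof}

The usual estimate for Nash equilibria \cite{FH79,Voc07} shows that this is
tight.

\begin{corollary}\label{cor:PoS}
For load balancing games on $m$ identical machines,
\[
\ind~\PoS=2\Big(1-\frac{1}{m+1}\Big).
\]
\end{corollary}

\begin{proof}
Given any instance, choose among the stable states one with the least sum of
squared loads. It is a Nash equilibrium. Otherwise some job of weight $w$ has a
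best response that takes it from a machine of load $L$ to one of load $L'<L-w$.
The new state is stable by Lemma~\ref{le:balance}, and its sum of squares is
smaller by $2w(L-w-L')>0$.

Let $C$ be the cost of this equilibrium, and consider a machine of load $C$. If
it holds a single job, then $C=\opt$. If not, it holds a job of weight at most
$C/2$. This job cannot gain by moving, so every other machine has load at least
$C/2$. Hence $m\cdot\opt\geq C+(m-1)C/2$. In both cases $C/\opt\leq 2m/(m+1)$,
matching Theorem~\ref{th:PoS}.
\end{proof}

\paragraph{The choice of $k$.}
After scaling, the instance in \cite[Theorem~2.3]{Pen15} is \eqref{eq:jobs} with
$k=lm-1$. For $m=2$, its optimum has one large job per machine and two equal
loads. That state is a strict Nash equilibrium, so best responses cannot leave
it, contrary to \cite[Claim~2.4]{Pen15}. With $k=lm$ the loads are never all
equal, and two machines need no separate treatment.

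\section{Conclusion and Open Questions}
Both values in \eqref{eq:main} are decided by the best responses alone. The logit
rule entered the proof only through the equation $\mu=\mu P$. The same values
therefore hold for any other model of noise whose transition matrices tend to $P$
and whose stationary distributions converge.

The gathering lemma relies on ties: in its last two steps, the jobs that move are
indifferent between moving and staying. Our argument does not determine the
\ind~\PoA or \PoS of the instances in which best responses are always unique, and
it would be interesting to know these values.

\end{document}
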